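# Odd Coalitions in Distributed Optimization with Adaptive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which groups of agents can gain control of a network that runs distributed dual averaging while reweighting its links by the weighted majority rule. For generic smooth and strongly convex costs, if the decisions reach agreement and the weights converge, then the common decision minimizes the *largest* cost in a coalition that has stopped listening to everyone else. A coalition of more than one agent can arise with positive probability if and only if it is strongly connected, has an odd number of members, and contains a one-way link. On undirected networks, such an agreement is therefore almost surely one agent's private optimum. An explicit network of three sensors illustrates the results.

## I. Introduction

Networks of sensors and learning agents often minimize an average of private costs by mixing information with their neighbors. Since some neighbors are less reliable than others, it is attractive to learn the mixing weights along with the decision.

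Convergence is well understood when the weights are doubly stochastic [2], even if the links depend on the state [3]. Du and Wai [4] study data-dependent edge weights in a scheme that corrects for the agents' unequal influence. Li *et al.* [5] use accumulated losses to set weights in multi-task learning, where each agent scores its neighbors' models on its own data and seeks its own minimizer. Feedback between weights and influence also appears in models of social power [6].

Hosseini, Chapman, and Mesbahi [1] proposed a particularly direct scheme. Their Distributed Weighted Dual Averaging (DWDA) algorithm takes its weights from a Distributed Online Allocation (DOA) rule, in which each agent runs Hedge [7] on the losses of its neighbors. The decisions thus determine the weights, and the weights determine whose cost is being minimized. The analysis in [1] does not capture this loop. It uses a left eigenvector common to all communication matrices and a positive lower bound on the link weights, and DOA guarantees neither. We ask: *when the loop comes to rest, which agents are in control, and what have they computed?* To our knowledge, the question has not been studied.

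We make three contributions. First, we show that the limit is the min-max point of a strongly connected coalition, although the rule rewards the agents with the *smallest* losses. Second, we characterize the coalitions that can occur robustly, on every strongly connected directed graph. They are the single agents and the strongly connected sets of odd size that contain a one-way link. Third, without assuming convergence, we show that on undirected networks the weights almost never stay bounded away from zero, and that sub-linear regret generically fails on every network. We work throughout with a fixed graph and fixed costs.

Several tools come from other areas. The DOA matrices are the network choice chains of Kumar *et al.* [8] and Maystre and Grossglauser [9], who study the recovery of weights from a stationary distribution. We need instead the sign structure of the derivative of that distribution. The determinant argument behind the parity condition resembles the Kelvin–Tait–Chetaev obstruction in mechanics [10], and other parity laws are known in ecology [11], [12]. Our instability proof follows the pattern of saddle-avoidance arguments [13], and our construction uses a factorization from Ballantine's theory of products of positive definite matrices [14].

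Notation is collected in §II, and §III formulates the problem. In §IV we study how influence responds to the weights. The characterization is proved in §V. Connectivity and regret are treated in §VI, and §VII gives an estimation example. Concluding remarks follow in §VIII, and two lemmas are proved in the Appendix.

## II. Background and Preliminaries

The Euclidean or Frobenius norm is $|\cdot|$, the all-ones vector is $\mathbf 1$, and $e_i$ is the $i$th coordinate vector. A superscript $+$ denotes the value at the next time step. Positive definite matrices are symmetric.

### A. Graphs

Let $\mathcal G=(V,E)$ be a strongly connected directed graph on $n\ge2$ agents. Agent $i$ *listens to* the members of $N_i=\{i\}\cup\{j:(j,i)\in E\}$. A link is *one-way* if its reverse is absent, and a graph without such links is *undirected*. The subgraph induced by $C\subseteq V$ is $\mathcal G[C]$.

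We call $C$ **admissible** if either $|C|=1$, or $|C|$ is odd and $\mathcal G[C]$ is strongly connected and contains a one-way link.

### B. Costs and Regret

Agent $i$ has a smooth cost $f_i:\mathbb R^d\to\mathbb R$ with $\mu I\preceq\nabla^2f_i\preceq\Lambda I$, where $\mu>0$. If $x^*$ minimizes $f=\frac1n\sum_if_i$, the regret of agent $i$ is
$$R_T(x^*,x_i)=\sum_{t=1}^T\big(f(x_i(t))-f(x^*)\big).$$
The *min-max point* of a nonempty set $S\subseteq V$ is
$$x_S=\arg\min_x\max_{i\in S}f_i(x).$$
The costs are **regular** if, for every nonempty $S$:

- **(R1)** wherever the costs $f_i$, $i\in S$, are equal, their gradients are affinely independent;
- **(R2)** $f_j(x_S)\ne\max_{i\in S}f_i(x_S)$ for every $j\notin S$.

For any costs, the shifted costs $f_i+b_i$ are regular for almost every $b\in\mathbb R^n$. Indeed, (R1) follows from Sard's theorem applied to the cost differences, and (R2) follows because $x_S$ does not depend on $b_j$.

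## III. Problem Statement

Consider DWDA on $\mathbb R^d$ with proximal function $\frac12|x|^2$ and step size $\alpha_t=k/\sqrt t$, coupled with DOA with a fixed $\beta\in(0,1)$. The loss reported by agent $j$ is $f_j(x_j(t))$. On a fixed graph, everyone who listens to $j$ holds the same weight $w_j$ for it. With the row stochastic convention used in the analysis of [1], the algorithm is
$$y_i^+=\sum_jP_{ij}(t)y_j+\nabla f_i(x_i),\qquad x_i^+=-\alpha_ty_i^+,\qquad w_i^+=w_i\,\beta^{f_i(x_i)},$$
where $P_{ij}(t)=w_j/\sum_{l\in N_i}w_l$ for $j\in N_i$, and $P_{ij}(t)=0$ otherwise.

Put $u=\log w$, $\eta=\log(1/\beta)$, and $x_i(1)=-ky_i(1)$. Then
$$x_i^+=\rho_t\sum_jP_{ij}(t)x_j-\alpha_t\nabla f_i(x_i),\qquad u_i^+=u_i-\eta f_i(x_i),\tag{1}$$
with $\rho_1=1$ and $\rho_t=\sqrt{1-1/t}$ for $t\ge2$. Adding a multiple of $\mathbf 1$ to $u$ has no effect. We write $s=s_t=\sqrt{\alpha_t}$.

A trajectory is determined by its *datum* $(k,x(1),u(1))$, and "almost every" refers to Lebesgue measure on the data. The *standard initialization* is $x(1)=0$, $w(1)=\mathbf 1$.

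A trajectory **settles** if $P(t)$ converges and all $x_i(t)$ converge to one point $\bar x$. Entries of $P(t)$ may tend to zero. The **coalition** of a settled trajectory is the set of agents that minimize $f_i(\bar x)$. Our problem is to decide which sets are coalitions for a set of data of positive measure.

## IV. Influence under Dynamic Weight Selection

Let $\mathcal G[C]$ be strongly connected and $m=|C|$. Let $U=\mathbf 1^\perp\subset\mathbb R^C$, and let $J$ be the orthogonal projection onto $U$. Denote by $P_C(u)$ the DOA matrix of $\mathcal G[C]$ with weights $e^{u_i}$. It is irreducible and aperiodic, and its stationary distribution $\pi(u)$ measures the agents' influence. We regard the derivative $B(u)=D\pi(u)$ as an operator on $U$. Differentiating $\pi^T(I-P_C)=0$ in a direction $a$ gives
$$(Ba)^T(I-P_C)=\pi^TDP_C[a].\tag{2}$$

**Proposition 1.** *Let $m\ge2$. Then $\det B(u)>0$ for all $u$. Whenever $B(u)$ is symmetric it is positive definite, and this is always the case if $\mathcal G[C]$ is undirected.*

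*Proof.* Write $P=P_C(u)$. Since $DP[a]_{ij}=P_{ij}(a_j-(Pa)_i)$, identity (2) becomes
$$(I-P^T)B=M:=\operatorname{diag}(\pi)-P^T\operatorname{diag}(\pi)P.$$
The number $a^TMa$ is the $\pi$-average of the variances of $a$ under the rows of $P$. It vanishes only if $a$ is constant on every neighborhood, and hence constant. So $M$ is positive definite on $U$. The eigenvalues of $I-P^T$ on $U$ have positive real part, and therefore $\det B>0$.

If $B$ is symmetric, then $I-P^T=MB^{-1}$ is similar on $U$ to the symmetric operator $M^{1/2}B^{-1}M^{1/2}$. Its eigenvalues must be positive, so $B\succ0$.

In the undirected case, detailed balance gives $\pi_i\propto w_i\sum_{j\in N_i\cap C}w_j$. Thus $\pi$ is the gradient of $\frac12\log\sum_{i\in C}\sum_{j\in N_i\cap C}e^{u_i+u_j}$, and $B$ is symmetric. ∎

**Proposition 2.** *Let $m\ge2$.*

1. *If $C$ is not admissible, then $KB(u)$ has a positive eigenvalue for every $u$ and every $K\succ0$ on $U$.*
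2. *If $C$ is admissible, there are $u^*$ and $K\succ0$ such that the eigenvalues of $KB(u^*)$ are real, negative, and distinct.*

*Proof.* If $m$ is even, $KB$ has positive determinant in odd dimension, so it has a positive eigenvalue. If $\mathcal G[C]$ is undirected, $KB$ is a product of two positive definite operators, and all its eigenvalues are positive.

For part 2, suppose that $i$ listens to $j$ but $j$ does not listen to $i$. Let $a=3e_i+2e_j$ and $\tau>0$. At $u=\tau a$ we have $P_{ij}\ge e^{-\tau}/m$ and $1-P_{jj}\le me^{-2\tau}$. Stationarity gives $\pi_iP_{ij}\le\pi_j(1-P_{jj})$, so $\pi_i(\tau a)\le m^2e^{-\tau}$. The agent with the largest weight thus loses all its influence, and
$$\limsup_{\tau\to\infty}\langle\pi(\tau a),a\rangle\le2.$$

On the other hand, $P_C(\tau e_i)$ tends to a chain in which $i$ is absorbing and is reachable from every state. Hence some $u^0$ has $\pi_i(u^0)>5/6$, and so $\langle\pi(u^0),a\rangle>5/2$. For large $\tau$ it follows that
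$$\langle\pi(\tau a)-\pi(u^0),\ \tau a-u^0\rangle<0.$$
By the mean value theorem, $\langle B(u^*)b,b\rangle<0$ for some $u^*,b\in U$. Proposition 1 shows that $B(u^*)$ is not symmetric. It also gives $\det(-B(u^*))>0$, since $m-1$ is even. Now apply Lemma 10 of the Appendix to $-B(u^*)$. ∎

## V. Convergence Analysis

For a coalition $C$, let $X$ be the $m\times d$ matrix with rows $x_i^T$, $i\in C$. Let $F(X)=(f_i(x_i))_{i\in C}$, and let $\nabla F(X)$ have rows $\nabla f_i(x_i)^T$. We normalize $u$ so that its restriction $u_C$ lies in $U$.

### A. Settled Trajectories

**Theorem 3.** *Let the costs be regular, and let a trajectory settle at $\bar x$ with coalition $C$. Let $G$ have rows $g_i^T=\nabla f_i(\bar x)^T$, $i\in C$. Then:*

1. *$P_{ij}(t)\to0$ exponentially for $i\in C$ and $j\notin C$;*
2. *$\mathcal G[C]$ is strongly connected, $|C|\le d+1$, and $\bar x=x_C$;*
3. *$u_C(t)$ converges to a point $u^*$ with $G^T\pi(u^*)=0$.*

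*Proof.* For $i\in C$ and $j\notin C$, the ratio $(u_j-u_i)/t$ has a negative limit. Since $P_{ij}\le w_j/w_i$, part 1 follows.

Choose a strong component $D$ of $\mathcal G[C]$ whose members listen to nobody in $C\setminus D$. The restriction $Q$ of $\lim P(t)$ to $D$ is stochastic. Let $\bar Q$ be the Cesàro limit of its powers, and for $v\in\mathbb R^d$ put $\zeta_v=(\langle g_i,v\rangle)_{i\in D}$. We claim that
$$\text{there is no }v\text{ for which every entry of }\bar Q\zeta_v\text{ is positive.}\tag{3}$$
Otherwise, choose $N$ with $\sum_{l<N}Q^l\zeta_v\ge\mathbf 1$. The bounded vector $p=(\langle x_i,v\rangle)_{i\in D}$ satisfies
$$p^+=Q(t)p-\alpha_t(\zeta_v+o(1))$$
with stochastic matrices $Q(t)\to Q$. Hence $\max_ip_i(t+N)\le\max_ip_i(t)-\alpha_t/2$ for all large $t$, which contradicts boundedness.

The rows of $\bar Q$ are supported on the set $D'$ of recurrent states of $Q$. By (3) and separation, $0\in\operatorname{conv}\{g_i:i\in D'\}$. The costs in $D'$ are equal at $\bar x$, so $\bar x=x_{D'}$. Now (R2) forces $D'=D=C$, and (R1) gives $|C|\le d+1$.

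Suppose that $u_C$ is unbounded. Pass to a subsequence on which all differences $u_i-u_j$ converge in $[-\infty,\infty]$. Let $Z\subsetneq C$ be the set of agents for which $u_i-\min_Cu$ stays bounded. Rows of $Q$ indexed outside $Z$ give no mass to $Z$. Some $i\in Z$ listens to $C\setminus Z$, and its row also gives no mass to $Z$. Thus $i$ is transient, contradicting $D'=C$.

So $u_C$ is bounded, and $u_j-u_i=\log(P_{ij}/P_{ii})$ converges along every link of $\mathcal G[C]$. Hence $u_C\to u^*$. Finally, $\bar Q=\mathbf 1\pi(u^*)^T$, and (3) gives $G^T\pi(u^*)=0$. ∎

Given such a limit, write $P^*=P_C(u^*)$, $\pi^*=\pi(u^*)$, $B=B(u^*)$, and $\Pi=I-\mathbf 1\pi^{*T}$. Let $\Xi$ solve $(I-P^*)\Xi=-G$ with $\pi^{*T}\Xi=0$. By (2),
$$\pi^{*T}DP_C[a]\,\Xi=-(Ba)^TG.\tag{4}$$
Define
$$K=JGG^T|_U,\qquad A(v,a)=(-G^TBa,\ -\eta JGv)\quad\text{on }\mathbb R^d\times U.\tag{5}$$
By (R1), $K\succ0$. The operator $A$ will govern the slow motion of the common decision and the weights. Its square acts on $U$ as $\eta KB$. Its spectrum is symmetric about zero, because $(v,a)\mapsto(-v,a)$ conjugates $A$ to $-A$.

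### B. Even and Undirected Coalitions

**Theorem 4.** *Let the costs be regular. For almost every datum, if the trajectory settles, then its coalition is admissible.*

*Proof.* **Step 1: localization.** By (R1), at most one probability vector $\lambda$ satisfies $G^T\lambda=0$. By Proposition 1, $\pi$ is locally invertible on $U$. Theorem 3 therefore leaves only countably many limits $(C,u^*)$. Fix one with $C$ not admissible. By Proposition 2, $A$ has a positive eigenvalue.

Along a trajectory with this limit, $\Pi X/\alpha_t\to\Xi$. This follows from (1), because $\Pi P^*$ has spectral radius less than one. Let $\gamma>0$ be $\eta/2$ times the gap at $x_C$ between the common cost in $C$ and the least cost outside $C$, and take $\gamma=1$ if $C=V$. For every $\varepsilon>0$, the trajectory eventually satisfies
$$\max_{i\in V}|x_i-x_C|\le\varepsilon,\quad|u_C-u^*|\le\varepsilon,\quad|\Pi X/\alpha_t-\Xi|\le\varepsilon,\quad u_j\le-\gamma t\ \ (j\notin C).\tag{6}$$
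For fixed $k$, let $\Sigma_T$ be the set of states at time $T$ whose orbits satisfy (6) for all $t\ge T$. We show that $\Sigma_T$ is null when $\varepsilon$ is small and $T$ is then large. The threshold for $T$ is locally uniform in $k$. Implied constants do not depend on $\varepsilon$ or $T$.

**Step 2: two orbits.** Under (6),
$$X^+=\rho_tP_C(u_C)X-\alpha_t\nabla F(X)+L_t,\qquad u_C^+=u_C-\eta JF(X).\tag{7}$$
Here $L_t$ accounts for the outsiders, and its Lipschitz constant in the full state is $O(e^{-\gamma t})$.

Let $\delta$ denote the difference of two orbits from $\Sigma_T$, and put $\nu=\max_{i\in V}\max\{|\delta x_i|,\sqrt\varepsilon\,|\delta u_i|\}$. The rows of $\delta P$ sum to zero, so (1) and (6) give
$$\nu^+\le(1+O(\sqrt\varepsilon+\alpha_t))\,\nu\le e^{\gamma/2}\nu.$$
Consequently $|\delta L_t|=O(\varepsilon^{-1/2}e^{-\gamma t/2})\,\nu(T)$.

Write $\delta X=s\mathbf 1v^T+s^2W$ with $\pi^{*T}W=0$, and put $a=\delta u_C$ and $z=(v,a)$. Suppose that at time $T$ the outsiders' states coincide and $W=0$, so that $\nu(T)=O(|z(T)|)$. By (6), for the matrix $X$ of either orbit,
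$$\delta P_C\,X=s^2\big(DP_C[a]\,\Xi+O(\varepsilon)|a|\big),\qquad\pi^{*T}P_C(u_C)W=O(\varepsilon)|W|.$$
Apply $\pi^{*T}$ and $\Pi$ to the difference of the two copies of (7). Using (4) and $\rho_t,\ s_t/s_{t+1}=1+O(1/t)$, we obtain
$$\begin{aligned}z^+&=(I+sA)z+O(\varepsilon s)\big(|z|+|W|+|z(T)|\big),\\ \|W^+\|&\le\kappa\|W\|+O\big(|z|+|z(T)|\big).\end{aligned}\tag{8}$$
Here $\kappa<1$, and the norm is one in which $\Pi P^*$ is a strict contraction.

**Step 3: an invariant cone.** Split $z=z_1+z_2$, where $z_1$ lies in the spectral subspace $Z_1\ne\{0\}$ of $A$ for eigenvalues with positive real part, and $z_2$ lies in the complementary spectral subspace. There are norms and $c>0$ such that, for small $s$,
$$\|(I+sA)z_1\|\ge(1+3cs)\|z_1\|,\qquad\|(I+sA)z_2\|\le(1+cs)\|z_2\|.$$
Choose $b$ large and then $\varepsilon$ small. By (8), the conditions
$$\|z_2\|\le\|z_1\|,\qquad\|W\|\le b\|z_1\|,\qquad\|z_1\|\ge\|z_1(T)\|$$
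pass from one time to the next, and they imply $\|z_1^+\|\ge(1+2cs)\|z_1\|$.

If $0\ne z(T)\in Z_1$, then $|z(t)|$ grows at least like $\exp(c't^{3/4})$ for some $c'>0$. But (6) gives $|z|=O(1/s_t)$. Thus every translate of a fixed nonzero subspace meets $\Sigma_T$ in at most one point. By Fubini's theorem, the closed set $\Sigma_T$ is null.

**Step 4: return to time one.** The Jacobian determinant of a step of (1), with respect to the state, has the form $\det(Y-\alpha_tH)$. Here $Y$ does not depend on $k$, and $H=\operatorname{diag}(\nabla^2f_i(x_i))\succ0$. For each state this is a nonzero polynomial in $k$. Hence the map $(k,\text{state})\mapsto(k,\text{next state})$ is a local diffeomorphism off a null set, and preimages of null sets are null. Pulling back to time one and taking a countable union completes the proof. ∎

### C. Odd Directed Coalitions

Let $C$ be admissible, and put $d_0=\max\{m-1,1\}$. If $m>1$, take $u^*$ and $K$ from Proposition 2. Identify $\mathbb R^{d_0}$ with $U$, and define $G$ by $G^T|_U=K^{1/2}$ and $G^T\pi(u^*)=0$. This agrees with (5). If $m=1$, take $G=0$.

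Set $\ell(i)=0$ on $C$. Number the outsiders $\ell(j)=1,\dots,n-m$ in order of distance from $C$, so that each listens to an agent with a smaller number. Let $g_i^T$ be the rows of $G$ for $i\in C$, and put $g_j=0$ for outsiders. The *model costs* centered at $x^\circ$ are
$$f_i(x)=\ell(i)+\langle g_i,x-x^\circ\rangle+\frac h2|x-x^\circ|^2.\tag{9}$$
We use them in dimensions $d_0$ and $d_0+1$, padding $g_i$ with a zero in the second case.

Fix $h$ large enough for Lemma 11 of the Appendix in both dimensions. That lemma supplies an equilibrium $\zeta(\alpha)$ of the isolated coalition at frozen step size $\alpha$, and a norm $\|\cdot\|_\alpha$ in which it attracts. For $p\in\{5/4,4/3\}$, let $\mathcal T_p(t)$ be the nonempty open set of states satisfying
$$\begin{gathered}\|(X,u_C)-\zeta(\alpha_t)\|_{\alpha_t}<\alpha_t^p,\qquad|x_j-x_C|<(\ell(j)+1)s_t\quad(j\notin C),\\ u_j-u_i<-\eta t/2\quad\text{whenever }\ell(j)>\ell(i).\end{gathered}\tag{10}$$

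**Proposition 5.** *For all large $t$, a step of (1) maps $\mathcal T_p(t)$ into $\mathcal T_p(t+1)$, and every orbit in these sets settles with coalition $C$. This holds uniformly under small perturbations of $k$ and small $C^4$ perturbations of (9) on the unit ball about $x^\circ$.*

*Proof.* Let $r_t$ be the first norm in (10). The outsiders have an exponentially small effect on $C$. The equilibrium moves by $O(\alpha_t^3)$ in one step, which is $O(\alpha_t^{5/2})$ in the scaled norm. Lemma 11 therefore gives
$$r_{t+1}\le\big(1-c_0\alpha_t+O(\alpha_t^2)\big)r_t+O(r_t^2)+O(\alpha_t^{5/2}).$$
Since $1<p<3/2$ and $\alpha_{t+1}^p=\alpha_t^p(1-O(\alpha_t^2))$, the first condition persists.

Up to an exponentially small error, an outsider $j$ gives all its weight to those neighbors whose number is least. They lie within $\ell(j)s_t$ of $x_C$, so
$$|x_j^+-x_C|\le\ell(j)s_t+O(\alpha_t)<(\ell(j)+1)s_{t+1}.\tag{11}$$
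The last condition persists because $f_j(x_j)-f_i(x_i)\ge1/2$ when $\ell(j)>\ell(i)$.

It follows that all decisions tend to $x_C$ and that $u_C$ converges. Each row of $P(t)$ concentrates either on a single outsider or on members of $C$, so $P(t)$ converges. ∎

Quadratic costs thus support every admissible coalition. One additional coordinate lets us reach it from the standard initialization.

**Theorem 6.** *Let $C$ be admissible, $\beta\in(0,1)$, and $k>0$. There are costs in dimension $\max\{|C|,2\}$ for which the standard initialization settles with coalition $C$. This persists under all small perturbations of the datum, and under all perturbations of the costs that are $C^4$-small on a sufficiently large ball.*

*Proof.* Start with (9) in dimension $d_0$, centered at zero. Add a coordinate $\xi$, and add $\frac h2(\xi-R)^2$ to every cost. From the standard initialization, all agents have $\xi_i(t)=R\theta_t$, whatever their weights, where
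$$\theta_1=0,\qquad\theta_{t+1}=(\rho_t-h\alpha_t)\theta_t+h\alpha_t.$$
The added losses are equal, so they do not affect $P(t)$.

Let $\theta_t^*=h\alpha_t/(h\alpha_t+1-\rho_t)$. For $t\ge2$ this sequence increases strictly to $1$, with $1-\theta_t^*\asymp\alpha_t$ and increments $O(\alpha_t^3)$. Hence $\theta_t-\theta_t^*=O(\alpha_t^2)$, and $\theta_t\to1$ from below. For large $t$, the point $\theta_{t+1}$ is a proper convex combination of $\theta_t$ and $\theta_t^*$. At some such time $\theta_t<\theta_t^*$, and from then on $\theta_t$ increases strictly. We can therefore fix a large $T$ and $c>0$ such that $|\theta_t-\theta_T|\ge2c$ for all $t\ne T$.

Let $\chi$ be a smooth bump function, supported in the unit ball and equal to one near zero. Add to the cost of agent $i$ the function
$$\chi\!\left(\frac{(x-x_i(T),\ \xi-R\theta_T)}{cR}\right)\big(b_i+\langle q_i,x-x_i(T)\rangle\big).$$
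It leaves the sequence $\xi_i(t)$ unchanged and is felt only at time $T$. At that time it changes the loss by $b_i$ and the $x$-gradient by $q_i$. Choose these so that the state $(x,u)$ at time $T+1$ lies in $\mathcal T_{4/3}(T+1)$. This choice does not depend on $R$. The added Hessians are $O(1/R)$, so for large $R$ the costs remain strongly convex. They also coincide, on the unit ball about $(0,R)$, with the model in dimension $d_0+1$ centered there.

The frozen equilibrium of this larger model is the previous one with $R\theta_t^*$ appended to each decision. By Proposition 5, the scaled distance of our trajectory from it is $O(\alpha_t^{4/3}+\alpha_t^{3/2})$. Together with (11), this places the trajectory in the set $\mathcal T_{5/4}(t)$ of the larger model for all large $t$. At one such time, the strict inequalities (10) survive small perturbations, by continuity. Proposition 5 then applies to the perturbed trajectory. ∎

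Small constant shifts make the costs regular. Combining Theorems 4 and 6 gives the answer to the problem of §III.

**Corollary 7.** *Fix a strongly connected graph, $\beta\in(0,1)$, and a nonempty set $C\subseteq V$. The following are equivalent.*

1. *For some dimension and some regular costs, the data whose trajectories settle with coalition $C$ have positive measure.*
2. *Either $|C|=1$, or $|C|$ is odd and $\mathcal G[C]$ is strongly connected with a one-way link.*

The condition does not involve the spectral gap or the diameter. A complete network cannot robustly support any coalition beyond a single agent. If its order is odd, deleting one directed edge makes the whole network admissible.

## VI. Connectivity and Regret

The results of this section do not assume that the trajectory settles. We first examine the usual hypothesis that link weights stay bounded away from zero.

**Theorem 8.** *Suppose that $\inf_t\min_{i,\,j\in N_i}P_{ij}(t)>0$. Then every $x_i(t)$ converges to the min-max point $x_V$, and all costs are equal there. If $\mathcal G$ is undirected and the costs are regular, the hypothesis holds only for a null set of data.*

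*Proof.* The hypothesis makes $u$ bounded in $U$, where now $C=V$. For large $t$, the map $x\mapsto\rho_tP_{ii}x-\alpha_t\nabla f_i(x)$ has Lipschitz constant at most $\rho_tP_{ii}-\mu\alpha_t$. Thus
$$\max_i|x_i^+|\le(1-\mu\alpha_t)\max_i|x_i|+O(\alpha_t),$$
and the decisions are bounded. Products of $n$ consecutive communication matrices have entries bounded below, so $|x_i-x_j|=O(\alpha_t)$.

By compactness, there are probability vectors $\phi(t)$ with $\phi(t)^T=\phi(t+1)^TP(t)$. The point $\hat x=\sum_i\phi_ix_i$ satisfies
$$\hat x^+=\hat x-\alpha_t\sum_i\phi_i^+\nabla f_i(\hat x)+O(\alpha_t^2).\tag{12}$$
During $\lceil1/s_t\rceil$ steps, each loss changes by $O(s_t)$. Since $u$ stays bounded, this forces $f_i(\hat x)-f_j(\hat x)=O(s_t)$. In particular, $f_i(\hat x)\ge f_i(x_V)-O(s_t)$ for every $i$. Strong convexity and (12) now give
$$|\hat x^+-x_V|^2\le(1-\mu\alpha_t)|\hat x-x_V|^2+O(\alpha_ts_t),$$
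which proves the first assertion.

Now let $\mathcal G$ be undirected and the costs regular. Form $G$ and $K$ at $x_V$, and let $\lambda$ be a probability vector with $G^T\lambda=0$. Since $u^+-u\to0$ and the products mix geometrically, $\phi^+=\pi(u)+o(1)$. The bounded vector $q=s^{-1}J(f_i(\hat x))_{i\in V}$ therefore satisfies
$$u^+=u-\eta sq+o(s),\qquad q^+=q-sK(\pi(u)-\lambda)+o(s).$$
Put $\Psi=\langle\pi(u)-\lambda,q\rangle$ and $N=|q|^2+|\pi(u)-\lambda|^2\ge2|\Psi|$. By Proposition 1, $B(u)$ is uniformly positive definite along the trajectory, so for some $c>0$,
$$\Psi^+\le\Psi-csN+o(s).$$
As $\Psi$ is bounded and $\sum_ts_t=\infty$, it follows that $\Psi\to0$. Moreover $N^+-N=O(s)$. If $N$ exceeded a fixed positive number at arbitrarily late times, $\Psi$ would drop by a fixed amount after each of them. Hence $N\to0$.

The map $\pi$ is injective on $U$, being the gradient of a strictly convex function there. So $u$ converges, and the trajectory settles with the inadmissible coalition $V$. Theorem 4 completes the proof. ∎

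**Proposition 9.** *Suppose that a single agent $r$ minimizes $f_i(x^*)$, and that $\nabla f_r(x^*)\ne0$. Then every trajectory has $\limsup_T\max_iR_T(x^*,x_i)/T>0$.*

*Proof.* Otherwise, strong convexity gives $\sum_{t\le T}|x_i(t)-x^*|^2=o(T)$ for all $i$. Then $x_i(t)=o(\sqrt t)$, and the average loss of agent $i$ tends to $f_i(x^*)$. Hence $1-P_{rr}(t)$ decays exponentially, and
$$x_r^+=\rho_tx_r-\alpha_t\nabla f_r(x_r)+o(\alpha_t).$$
This recursion converges to the minimizer of $f_r$, which differs from $x^*$, a contradiction. ∎

## VII. Distributed Estimation

Consider three sensors estimating a point in the plane, where sensor $i$ listens to itself and to sensor $i+1$ modulo $3$. With $r_i=w_i/w_{i+1}$, the stationary distribution is $\pi_i=(1+r_i)/\sum_j(1+r_j)$. Take $w=(81,9,1)$, so that $\pi=(405,405,41)/851$, and let
$$g_1=(-70,5),\qquad g_2=(29,-5),\qquad g_3=(405,0).$$
Then $\sum_i\pi_ig_i=0$. The operator $KB$ has the same eigenvalues as $G^TBJG$, which is a positive multiple of
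$$\sum_ir_i\,g_i(g_i-g_{i+1})^T=\begin{pmatrix}-33391&-7630\\12465&675\end{pmatrix}.$$
This matrix has trace $-32716$ and determinant $72569025$, so its eigenvalues are negative and distinct.

After adding a common constant, the functions $f_i(x)=\langle g_i,x\rangle+\frac h2|x|^2$ are least squares costs. For large $h$, Proposition 5 shows that the three sensors form an attracting coalition at the origin. The least squares estimate of the network is instead $(-364/(3h),0)$. If the three reverse links are added, Theorem 4 shows that this coalition almost never forms.

Theorem 6 turns the example into a bounded trajectory with the standard initialization and a suboptimal limit. It is also a trajectory of the projected algorithm on a large ball, where the costs are Lipschitz and can be made positive. The rate stated in [1, Theorem 4] therefore fails for the adaptive weights.

For scalar estimation with fixed regular costs, Theorem 3 gives $|C|\le2$, and Theorem 4 excludes $|C|=2$. On every network, and for almost every datum, a settled scalar estimate is thus the private estimate of one sensor.

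## VIII. Conclusion

Weighted majority reweighting changes the problem that distributed dual averaging solves. When the network settles, it solves a min-max problem for one coalition. The coalitions that can do so robustly are exactly the single agents and the odd, strongly connected sets with a one-way link.

We have not shown that every trajectory settles, and we have not classified trajectories that split into several camps. It remains open whether an even directed network can robustly keep all its links alive through weights that oscillate forever. By Theorem 8, its decisions would still converge to the min-max point. Switching topologies and noisy losses are further directions.

## IX. Appendix

The first lemma belongs to Ballantine's theory of products of three positive definite matrices [14]. We include a proof of the form needed here.

**Lemma 10.** *Let $\Gamma$ be a real nonsymmetric $p\times p$ matrix with $\det\Gamma>0$ and $v^T\Gamma v>0$ for some $v$. Then $K\Gamma$ has distinct positive eigenvalues for some $K\succ0$.*

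*Proof.* It suffices to find an invertible $S$ such that $S^T\Gamma S$ is triangular with positive diagonal. We may then take $K=SDS^T$ for a suitable positive diagonal matrix $D$.

Write $b(v,y)=v^T\Gamma y$. If $b(v,v)>0$, then $H_v=\{y:b(v,y)=0\}$ is a complement of $v$, and $b$ has positive determinant on $H_v$. This settles $p=2$. For $p\ge3$, by induction it suffices to choose $v$ so that $b$ is nonsymmetric on $H_v$ and $b(y,y)>0$ for some $y\in H_v$.

Let $\sigma$ and $\omega$ be the symmetric and skew parts of $b$. Suppose that no such $H_v$ contains a vector with $b(y,y)>0$. Projecting an arbitrary $y$ onto $H_v$ along $v$ gives
$$\sigma(v,v)\sigma(y,y)-\sigma(v,y)^2+\omega(v,y)^2\le0\quad\text{whenever }\sigma(v,v)>0.$$
Thus $\sigma$ has exactly one positive eigenvalue. Every $v$ with $\sigma(v,v)=0$ is a limit of vectors with $\sigma(v,v)>0$. For these null vectors, $|\omega(v,\cdot)|\le|\sigma(v,\cdot)|$, and so $\omega(v,\cdot)=\lambda(v)\sigma(v,\cdot)$ for a scalar $\lambda(v)$.

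Since $b$ is nondegenerate, so is $\sigma$, and its signature is $(1,p-1)$. Nonproportional null vectors $v,v'$ then have $\sigma(v,v')\ne0$, so skewness gives $\lambda(v)=-\lambda(v')$. Applying this to triples of null vectors shows that $\lambda=0$. Null vectors span the space, so $\omega=0$, a contradiction.

Hence a nonempty open set of vectors $v$ meets the positivity requirements. For $p\ge3$, the hyperplanes on which $\omega$ vanishes form a proper algebraic subset of all hyperplanes. As $v\mapsto b(v,\cdot)$ is invertible, we can avoid them. ∎

For the second lemma, put $\rho(\alpha)=\sqrt{1-\alpha^2/k^2}$ and
$$\Phi_\alpha(X,u)=\big(\rho(\alpha)P_C(u)X-\alpha\nabla F(X),\ \ u-\eta JF(X)\big),\qquad u\in U.$$

**Lemma 11.** *There is $h_0$, independent of $k$ and $x^\circ$, such that the following holds for (9) with $h\ge h_0$. For small $\alpha$, the map $\Phi_\alpha$ has a fixed point $\zeta(\alpha)=(X^*(\alpha),u^*(\alpha))$ that is $C^1$ up to $\alpha=0$, with $X^*(0)=\mathbf 1x_C^T$. There are $c_0>0$ and norms $\|(\delta X,a)\|_\alpha\asymp|\delta X|/\sqrt\alpha+|a|$ such that*
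$$\|\Phi_\alpha(\zeta(\alpha)+\delta)-\zeta(\alpha)\|_\alpha\le(1-c_0\alpha)\|\delta\|_\alpha+O(\|\delta\|_\alpha^2)\quad\text{for }\|\delta\|_\alpha\le1,$$
*and $\|\delta\|_{\alpha_{t+1}}\le(1+O(1/t))\|\delta\|_{\alpha_t}$. These statements hold uniformly under the perturbations in Proposition 5, and the fixed points and norms depend continuously on the perturbation.*

*Proof.* **The fixed point.** Substitute $X=\mathbf 1x^T+\alpha\Xi$, with $\pi^{*T}\Xi=0$. The fixed point equations become
$$\frac{1-\rho(\alpha)}{\alpha}\mathbf 1x^T+(I-\rho(\alpha)P_C(u))\Xi+\nabla F(X)=0,\qquad JF(X)=0.$$
They extend smoothly to $\alpha=0$, where they are solved by $x=x^\circ$, $u=u^*$, and $(I-P^*)\Xi=-G$. A vector in the kernel of their linearization satisfies
$$(I-P^*)\delta\Xi-DP_C[a]\,\Xi+h\mathbf 1\delta x^T=0,\qquad JG\,\delta x=0.$$
Multiplying by $\pi^{*T}$ and using (4) gives $G^TBa+h\,\delta x=0$. Hence $KBa=0$, and then $a$, $\delta x$, and $\delta\Xi$ all vanish. The implicit function theorem gives a solution that is $C^3$ in $\alpha$ and depends continuously on the perturbation. At $\alpha=0$ the costs in $C$ are equal and a convex combination of their gradients vanishes, so $x=x_C$.

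**The linearization.** Put $s=\sqrt\alpha$. In the variables $(Y,a)=(\delta X/s,a)$, the derivative of $\Phi_\alpha$ at $\zeta(\alpha)$ is $\mathcal J_0+s\mathcal J_1+s^2\mathcal J_2+O(s^3)$, where
$$\begin{aligned}\mathcal J_0(Y,a)&=(P^*Y,\ a),\\ \mathcal J_1(Y,a)&=\big(DP_C[a]\,\Xi,\ -\eta J(\langle g_i,Y_i\rangle)_{i\in C}\big),\\ \mathcal J_2(Y,a)&=\big(DP_C[\partial_\alpha u^*(0)]\,Y-hY,\ 0\big).\end{aligned}$$
Neither $\mathcal J_0$ nor $\mathcal J_1$ depends on $h$, $k$, or $x^\circ$.

Split $Y=\mathbf 1v^T+W$ with $\pi^{*T}W=0$, and put $z=(v,a)$. Then $\mathcal J_0=\operatorname{diag}(I,P_\perp)$, where $P_\perp$ has spectral radius less than one. Since $I-P_\perp$ is invertible, a change of variables $I+sS$ removes the off-diagonal blocks of order $s$. The matrix $S$ depends only on $\mathcal J_0$ and $\mathcal J_1$. By (4) and $DP_C[\cdot]\mathbf 1=0$, the linearization becomes
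$$\begin{pmatrix}I+sA+s^2A_2+O(s^3)&O(s^2)\\O(s^2)&P_\perp+O(s)\end{pmatrix},\qquad A_2=-h\operatorname{diag}(I_d,0)+A',\tag{13}$$
with $A'$ independent of $h$, $k$, and $x^\circ$.

**The norm.** Choose a basis $a_l$ of $U$ with $\eta KBa_l=-\omega_l^2a_l$ and $\omega_l>0$, and put $v_l=-G^TBa_l/\omega_l$. Every $z$ has a unique expansion
$$z=\sum_lb_l(v_l,0)+\sum_lc_l(0,a_l)+(v',0),\qquad JGv'=0.$$
The flow $\dot z=Az$ reads $\dot b_l=\omega_lc_l$, $\dot c_l=-\omega_lb_l$, and $\dot v'=0$. Define the quadratic forms
$$Q_0=|b|^2+|c|^2+|v'|^2,\qquad Q_1=-h\sum_lb_lc_l/\omega_l.$$
Along this flow, $Q_0$ is constant and $\dot Q_1=h(|b|^2-|c|^2)$. Hence the upper left block of (13) changes $Q_0+sQ_1$ by
$$s^2\Big[-2h(|b|^2+|v'|^2)+h(|b|^2-|c|^2)+O(1)\,Q_0\Big]+O(s^3)|z|^2.\tag{14}$$
The $O(1)$ term does not depend on $h$, $k$, or $x^\circ$, so the bracket is negative definite for large $h$.

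Choose a Euclidean norm in which $P_\perp$ is a strict contraction. In the coordinates of (13), set
$$\|\delta\|_\alpha^2=(Q_0+sQ_1)(z)+\|W\|^2.$$
The off-diagonal blocks contribute at most $O(s^3)|z|^2+O(s)|W|^2$, which the diagonal decrements absorb. This gives the factor $1-c_0\alpha$. The comparison of consecutive norms follows from $s_t/s_{t+1}=1+O(1/t)$.

Under small perturbations, $KB$ keeps distinct negative eigenvalues. The same construction then gives a continuously varying form $Q_0$ that is invariant under the perturbed flow. We keep $Q_1$, and the coefficient of $s^2$ in (14) stays negative definite by continuity.

**The remainder.** The rows of $X^*(\alpha)$ differ by $O(\alpha)$. The nonlinear remainder of $\Phi_\alpha$ is therefore $O(|a||\delta X|+\alpha|a|^2+\alpha|\delta X|^2)$ in the first component and $O(|\delta X|^2)$ in the second. In the scaled norm, both are $O(\|\delta\|_\alpha^2)$. ∎
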